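# BERRY–ESSEEN BOUNDS FOR ESTIMATING A CONCAVE DISTRIBUTION FUNCTION UNDER ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

A concave distribution function is to be estimated from observations containing additive noise with a known decreasing density. Jongbloed and van der Meulen found the joint limit distribution of the least squares (LS) estimator and its derivative at a point. Under a local smoothness condition, we show that the error of this approximation is at most $n^{-1/5}$, up to logarithmic factors and uniformly over convex sets. The exponent $1/5$ cannot be improved. For smooth positive noise densities and under a moment condition, we also prove their conjecture that the maximum likelihood (ML) estimator has the same limit, again with a polynomial error bound.

**1. Introduction.** Suppose that $Z_i=X_i+E_i$, $1\le i\le n$, are observed, where all variables on the right are independent. The $X_i$ have an unknown concave distribution function $F_0$ on $[0,\infty)$, with density $f_0$. The $E_i$ have a known bounded decreasing density $k$ on $[0,\infty)$. The observations then have density

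$$g_0(z)=(k*f_0)(z)=\int_0^z k(z-x)f_0(x)\,dx.\tag{1}$$

Jongbloed and van der Meulen (2009), henceforth JM, introduced an ML estimator $\hat s_n$ and an LS estimator $\tilde s_n$ of the convex function $s_0=1-F_0$. Fix $x_0>0$, write $k_0=k(0+)$ and $\sigma^2=g_0(x_0)/k_0^2$, and put

$$h=\Big(\frac{576\,\sigma^2}{n\,s_0''(x_0)^2}\Big)^{1/5},\qquad A=\frac{s_0''(x_0)h^2}{24},\qquad \Xi_n(s)=\frac1A\Big((s-s_0)(x_0),\ h(s'-s_0')(x_0)\Big).$$

The main result of JM, their Theorem 6.1, says that if $s_0''$ is continuous and positive near $x_0$, then

$$\Xi_n(\tilde s_n)\xrightarrow{d}\Xi:=(H''(0),H'''(0)).\tag{2}$$

Here $H$ is the invelope of Groeneboom, Jongbloed and Wellner (2001). JM conjectured that (2) also holds for $\hat s_n$.

Later work on this model includes the pivotal limit theory of Deng, Han and Sen (2020). Benjrada, Durot and Lando (2026) study a different estimator, the concave majorant of a kernel deconvolution estimator. For isotonic regression, Han and Kato (2022) bounded the speed of convergence to Chernoff's distribution by localization and anticoncentration. Their argument starts from the max–min formula, which has no counterpart under convexity. We know of no earlier bound on the speed of convergence to $\Xi$, in any model.

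We measure the error in (2) by

$$d_c(\Xi',\Xi)=\sup\{|P(\Xi'\in \mathcal B)-P(\Xi\in \mathcal B)|:\mathcal B\subset\mathbb R^2\text{ convex and Borel}\}.$$

If $s_0''$ is Hölder of order $\alpha$ at $x_0$, this error is at most $n^{-\alpha/5}$ up to logarithms. No tail or global smoothness condition on $F_0$ is needed, and for $\alpha=1$ the exponent is optimal.

For the ML estimator, the difficulty is to show that the nonlocal terms in the likelihood equations are of lower order. See Groeneboom (2013) for this issue without the concavity constraint. We overcome it under a smoothness condition on $k$ and a moment condition. Away from $x_0$, the density $f_0$ may have jumps and flat pieces, and it may be unbounded.

Section 2 recalls the estimators. Section 3 treats perturbations of the limiting white noise problem. The Berry–Esseen bound for the LS estimator is proved in Section 4 and its sharpness in Section 5. Section 6 deals with the ML estimator. Technical lemmas are collected in the Appendix.

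**2. The two estimators: definition and characterization.** The following is assumed throughout.

ASSUMPTION 2.1. We have $k(x)=\int_x^\infty\kappa$ for a nonnegative Lipschitz function $\kappa$, and $F_0(0)=0$. Near $x_0$, the function $s_0''$ is continuous and positive, and for some $\alpha\in(0,1]$,

$$|s_0''(x)-s_0''(x_0)|\le C|x-x_0|^\alpha.\tag{3}$$

Apart from (3), this is the setting of JM. Fix $\mathcal U=(x_0-3\delta_0,x_0+3\delta_0)$ with closure inside this neighborhood.

A *knot* of a convex function $s$ is a point in the support of the measure $s''$. A *gap* is a maximal interval without knots. First derivatives at a point are right derivatives, and differential equations hold in the sense of distributions. We write $\mathrm{TV}$ for total variation, $\Lambda=\log n$, and $a\lesssim b$ for $a\le C\Lambda^Cb$. Constants may depend on $k,F_0,x_0$, and $n$ is large. The abbreviation w.h.p. means outside an event of probability $O(1/n)$.

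Let $G_0$ and $\mathbb G_n$ be the true and empirical distribution functions of the $Z_i$, and let $\xi=\mathbb G_n-G_0$. Apply Bernstein's inequality to the intervals between $j/n$-quantiles of $G_0$ and use monotonicity. This shows that w.h.p.

$$|\xi(Q)|\le C\Lambda\big(\sqrt{G_0(Q)/n}+1/n\big)\quad\text{for all intervals }Q.\tag{4}$$

2.1. *Maximum likelihood.* The estimator $\hat F_n=1-\hat s_n$ maximizes $\int\log(k*F')\,d\mathbb G_n$ over concave distribution functions $F$. We take a piecewise linear maximizer (JM, Theorem 2.1), with density $\hat f$, and put $\hat g=k*\hat f$. Let $K$ be the distribution function of $k$. By Theorem 2.3 of JM,

$$\hat D(x)=x-\int\frac{K(z)-K(z-x)}{\hat g(z)}\,d\mathbb G_n(z)\tag{5}$$

is nonnegative on $(0,\infty)$ and vanishes at the knots of $\hat s_n$.

2.2. *Least squares.* By Lemma 2.4 of JM, the equation $(p*k)(x)=x_+$ has a solution that vanishes on $(-\infty,0)$ and satisfies

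$$p(x)=\frac1{k_0}+\int_0^x\ell\le C(1+x),\qquad x\ge0,$$

where $\ell\ge0$ is Lipschitz on bounded subintervals of $[0,\infty)$. The measures $dp$ and $d\ell$ include their atoms at zero. Put $U_n(x)=x-\int p(x-y)\,d\mathbb G_n(y)$. Then $U_n(x)-\int_0^xs_0=-(\xi*dp)(x)$.

The estimator $\tilde s_n$ minimizes $\frac12\int s^2-\int s\,dU_n$ over the convex hull of the functions $(1-x/Z_i)_+$. By Theorem 2.10 of JM, there is a random constant $c_n$ such that the function given by

$$\tilde D(0)=0,\qquad\tilde D'(x)=\int_0^x(\tilde s_n-s_0)+(\xi*dp)(x)-c_n\tag{6}$$

is nonnegative at the observations and vanishes at the knots of $\tilde s_n$.

**3. Approximation in the white noise model.** Let $W$ be two-sided Brownian motion. By Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001), there is an almost surely unique $H$ such that $H''$ is convex and $D_H(t)=H(t)-\int_0^tW-t^4$ is nonnegative and vanishes at the knots of $H''$.

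Put $L=\Lambda^3$ and let $n^{-1/5}\le r\le1$. Call a random convex function $S$ on $[-L/2,L/2]$ an *$r$-fit to $W$* if the following hold w.h.p.

(i) Every subinterval of length $\Lambda$ contains a knot of $S$, and $|S|+|S'|\lesssim1$.

(ii) There is a Lipschitz function $D\ge0$, vanishing at the knots of $S$, such that

$$D''=S-12t^2-W'+\rho+\zeta',\qquad|\rho|\lesssim r,\quad|\zeta|\lesssim n^{-2/5}.$$

PROPOSITION 3.1. *Let $S$ be an $r$-fit to $W$, and let $V$ be a centered Gaussian variable independent of $W$. Then*

$$d_c\big((S(0)-V,S'(0)),\Xi\big)\lesssim r+\operatorname{Var}V.$$

PROOF. We first check that $H''$ is an $r$-fit. Its gaps are bounded, because a cubic cannot dominate $\int_0^tW+t^4$ on a half-line. By the reflection principle and a dyadic union bound, w.h.p. $|W(t)|\le C\Lambda^2(1+|t|/L)$ for all $t$. By Lemma A.1, a gap of length $d$ meeting $[-L,L]$ then satisfies $d^3\le C\Lambda^2(1+d/L)$, so $d\le C\Lambda^{2/3}$. Lemma A.2 gives the rest of (i), and (ii) holds with $D_H$.

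We compare both $S$ and $H''$ with a finite-dimensional estimator. Let $U$ be uniform on $[0,1]$ and independent of everything else. Divide $J=[U-L,U+L]$ into $n$ equal cells. Let $\mathcal C\subset L^2(J)$ be the cone of continuous convex functions that are affine on each cell, and let $S^*$ minimize $\frac12\|s-12t^2\|^2-\int_Js\,dW$ over $s\in\mathcal C$.

*The number of knots of $S^*$.* Put $\Gamma=\sup\{\int_Js\,dW:s\in\mathcal C,\ \|s\|\le1\}$. Partition $J$ into its two outer cells and $O(\Lambda)$ intervals, each no longer than its distance to the ends of $J$. On each part $Q$, convexity (or linearity, on the outer cells) gives $\sup_Q|s|+\mathrm{TV}_Q(s)\le C|Q|^{-1/2}\|s\|$. Integration by parts yields

$$\Gamma\le C\sum_Q|Q|^{-1/2}\operatorname{osc}_QW.$$

Hence $\mathbb E\Gamma^2\lesssim1$, and $\Gamma\lesssim1$ w.h.p. The identity $\|S^*\|^2=\langle S^*,12t^2\rangle+\int S^*dW$ gives $\|S^*\|\le\|12t^2\|+\Gamma$.

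Let $N^*$ be the number of knots of $S^*$. The divergence of the projection onto a polyhedral cone is almost everywhere the dimension of the smallest face containing the image. Here that dimension is $N^*+2$. Stein's identity, used as in Meyer and Woodroofe (2000), therefore gives

$$\mathbb EN^*+2=\mathbb E\int_JS^*dW\le\mathbb E\big[(\|12t^2\|+\Gamma)\Gamma\big]\lesssim1.$$

Since $12t^2-12(t-U)^2$ is affine, the set of knots shifted by $-U$ is independent of $U$. Let $d_*$ be the minimum of $1$ and the distance from $0$ to the knots. Then

$$P(d_*\le x)\le2x\,\mathbb EN^*\lesssim x,\qquad0<x<1.\tag{7}$$

*The function $S^*$ is an $r$-fit.* By optimality,

$$D^*(x)=\int_J(x-t)_+\{(S^*(t)-12t^2)\,dt-dW(t)\}$$

is nonnegative at grid points and vanishes at knots. Both $D^*$ and $D^{*\prime}$ vanish at the ends of $J$, and we extend $D^*$ by zero. W.h.p. the oscillation of $D^{*\prime}$ on every cell is $\lesssim n^{-1/2}$. In a cell where $D^*$ takes a negative value, $D^{*\prime}$ has a zero. So $\max(D^*,0)$ satisfies (ii) with $\rho=0$ and $|\zeta|\lesssim n^{-1/2}$. Property (i) follows as for $H''$.

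*Comparison.* Lemma A.3, with $\delta=\Lambda$ and $j=\lfloor\Lambda^2/7\rfloor$, shows that w.h.p. $M:=\sup_{[-1,1]}|S-S^*|\lesssim r$. As $S^*$ is affine on $[-d_*,d_*]$ and $S$ is convex,

$$|S'(0)-S^{*\prime}(0)|\le2M/d_*.\tag{8}$$

The cone $\mathcal C$ is the orthogonal sum of the space of affine functions and a cone in its complement. Hence $S^*=b_0+b_1(t-U)+S^\perp$, where $b_0,b_1,S^\perp$ are independent given $U$, and $b_0,b_1$ are Gaussian with variances $1/(2L)$ and $3/(2L^3)$. Condition on $(U,S^\perp)$. This fixes $d_*$, and $\Xi^*=(S^*(0),S^{*\prime}(0))$ becomes Gaussian with covariance eigenvalues at least $cL^{-3}$.

A standard Gaussian vector in $\mathbb R^2$ lies within distance $x$ of the boundary of a convex set with probability at most $Cx$ [Bhattacharya and Ranga Rao (1976), Section 3]. By (7) and (8),

$$d_c\big((S(0)-V,S'(0)),\ \Xi^*-(V,0)\big)\lesssim\mathbb E\min(1,r/d_*)+1/n\lesssim r.$$

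Subtracting $V$ has the same effect as increasing the variance of $b_0$ by $\operatorname{Var}V$. This changes the law by at most $CL\operatorname{Var}V$ in total variation. Thus $(S(0)-V,S'(0))$ is within distance $\lesssim r+\operatorname{Var}V$ of $\Xi^*$. Applying this also to $H''$, with $V=0$, completes the proof. □

**4. Asymptotic distribution theory for the LS estimator.** We now prove the main result.

THEOREM 4.1. *Under Assumption 2.1 there is a constant $C$ such that, for all $n\ge3$,*

$$d_c(\Xi_n(\tilde s_n),\Xi)\le C(\log n)^C\,n^{-\alpha/5}.$$

We begin with a lemma that serves for both estimators. By Komlós, Major and Tusnády (1975), on a suitable probability space there is a Brownian motion $B$ such that w.h.p.

$$\big\|\xi-n^{-1/2}\big(B\circ G_0-B(1)G_0\big)\big\|_\infty\le C\Lambda/n.\tag{9}$$

Put $x_\pm=x_0\pm hL/2$ and

$$W(t)=-h^{-1/2}\int_{x_0}^{x_0+ht}g_0^{-1/2}\,d(B\circ G_0),\qquad|t|\le L/2.$$

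Extend $W$ to a two-sided Brownian motion, using increments independent of everything else.

LEMMA 4.2. *Let $s$ be a random convex function. Suppose that w.h.p. it has a knot in each component of $\mathcal U\setminus[x_0-2\delta_0,x_0+2\delta_0]$, and that some Lipschitz $D\ge0$ on $\mathcal U$ vanishes at its knots and satisfies*

$$D''=s-s_0+\xi'/k_0+\rho+\zeta',\qquad|\rho|\le n^{-2/5},\quad|\zeta|\lesssim1/n.\tag{10}$$

(a) *W.h.p. every subinterval of $[x_0-\delta_0,x_0+\delta_0]$ of length $\Lambda h$ contains a knot, and on $[x_0-\delta_0,x_0+\delta_0]$,*

$$|s'-s_0'|\lesssim h,\qquad|s-s_0|\lesssim h^2,\qquad|D'|\lesssim h^3,\qquad D\lesssim h^4.$$

(b) *Put $\rho^\sharp=\rho-g_0B(1)/(k_0\sqrt n)$ and let $n^{-\alpha/5}\le r\le1$. If a random variable $V$ satisfies $\sup_{[x_-,x_+]}|\rho^\sharp-V|\lesssim rh^2$ w.h.p., then*

$$S(t)=\{s(x_0+ht)-s_0(x_0)-hts_0'(x_0)+V\}/A$$

*is an $r$-fit to $W$.*

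PROOF. By (4) and Lemma A.1, the length $d$ of a gap between knots in $\mathcal U$ satisfies

$$d^3\le C\big(\Lambda\sqrt{d/n}+n^{-2/5}d+\Lambda^C/n\big).$$

So $d\le C\Lambda^{2/5}h$. Lemma A.2, with $\delta=\Lambda h$ and $\omega\lesssim h^3$, gives (a).

For (b), note that $g_0'=k_0f_0-\kappa*f_0$ is Lipschitz near $x_0$, and $g_0(x_0)>0$. So $w=(g_0(x_0)/g_0)^{1/2}$ has bounded first and second derivatives there, and $|w-1|\lesssim h$ on $[x_-,x_+]$. Expand $(wD)''=wD''+2w'D'+w''D$, and use (a), (9) and (10). On $[x_-,x_+]$ we obtain

$$(wD)''=s-s_0+V+\sigma n^{-1/2}g_0^{-1/2}(B\circ G_0)'+\rho_1+\zeta_1',$$

with $|\rho_1|\lesssim rh^2$ and $|\zeta_1|\lesssim1/n$. In view of (3) and the identity $\sigma^2/n=A^2h$, the function $(wD)(x_0+ht)/(Ah^2)$ satisfies (ii). Property (i) follows from (a). □

PROOF OF THEOREM 4.1. The knots required in Lemma 4.2 exist by Lemma A.4. By (6), $\tilde D$ satisfies the equation in (10) with $\zeta=0$ and $\rho=\xi*d\ell$. By (4), $|\rho|\lesssim n^{-1/2}$.

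The function $\tilde D$ may be negative between observations. However, $\tilde D''$ is bounded there, and by (4) the spacings meeting $\mathcal U$ have length $\lesssim1/n$. In a spacing where $\tilde D$ takes a negative value, $\tilde D'$ has a zero, so $|\tilde D'|\lesssim1/n$ throughout that spacing. Hence $D=\max(\tilde D,0)$ satisfies (10).

The bound on $|\rho|$ alone would give an error no better than $n^{-1/10}$. To improve on this, put $B^\circ=B(1)-B(G_0(x_+))+B(G_0(x_-))$ and

$$V=\frac1{\sqrt n}\bigg[\int_{[0,x_-]}\big\{B(G_0(x_--y))-G_0(x_--y)B^\circ\big\}\,d\ell(y)-\frac{g_0(x_0)B^\circ}{k_0}\bigg].$$

This variable is centered Gaussian with variance $O(1/n)$. It involves only increments of $B$ outside $[G_0(x_-),G_0(x_+)]$, so it is independent of $W$.

By (4), $|\rho(x)-\rho(x_-)|\lesssim\sqrt{h/n}$ on $[x_-,x_+]$. Also $|B(1)-B^\circ|\lesssim\sqrt h$ w.h.p. Together with (9), this gives $|\rho^\sharp-V|\lesssim\sqrt{h/n}\lesssim h^3$ on that interval. Lemma 4.2(b) applies with $r=n^{-\alpha/5}$, and

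$$\Xi_n(\tilde s_n)=(S(0)-V/A,\ S'(0)).$$

Since $\operatorname{Var}(V/A)=O(n^{-1/5})$, Proposition 3.1 gives the result. □

**5. Lower bound on the approximation error.** More smoothness does not improve the exponent.

THEOREM 5.1. *There are $k$ and $F_0$, infinitely differentiable on $[0,\infty)$ and satisfying Assumption 2.1 with $x_0=2$ and $\alpha=1$, such that*

$$\limsup_{n\to\infty}\,n^{1/5}\sup_{t}\big|P\{(\tilde s_n-s_0)(x_0)/A\le t\}-P\{H''(0)\le t\}\big|>0.$$

PROOF. Take $k(x)=\frac12e^{-x}+e^{-2x}$, with Laplace transform $(3u+4)/\{2(u+1)(u+2)\}$. Inversion gives $\ell(x)=1+\frac19e^{-4x/3}$. Let $\vartheta\ge0$ be smooth, nonzero and supported in $(0,1)$, and write $\partial$ for differentiation. Consider

$$f^0(x)=e^{-x},\qquad f^1=f^0+c\,\partial(\partial+1)(\partial+2)\vartheta,$$

with $c>0$ so small that $f^1$ is a decreasing density. The observation densities satisfy $g^1-g^0=\frac c2\partial(3\partial+4)\vartheta$. Thus both models have the same $s_0$, $g_0$ and $G_0$ on $[1,\infty)$, and

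$$\int e^{by}(g^1-g^0)(y)\,dy=\tfrac c2\,b(3b-4)\int e^{by}\vartheta(y)\,dy.$$

Taking $b=0,4/3,8/3$ shows that, given $Z\le1$, the variable $\ell(2-Z)$ has the same mean $\mu$ in both models but different variances $v_0\ne v_1$.

Construct samples $0$ and $2$ from model $0$, and sample $1$ from model $1$, as follows. They share their observations in $(1,\infty)$, and hence the number $N$ of observations in $[0,1]$. Given these, the remaining observations are drawn independently. For sample $i$, let $Y_i$ be the first coordinate of $\Xi_n(\tilde s_n)$, and let $V_i=n^{-1}\sum_{Z_j\le1}(\ell(2-Z_j)-\mu)$. By Hoeffding's inequality, $|V_i|\lesssim n^{-1/2}$ w.h.p. By (6), for $x>1$,

$$(\tilde D_i-\tilde D_2)''=\tilde s_{n,i}-\tilde s_{n,2}+e^{-4(x-2)/3}(V_i-V_2).$$

All knots in $(1,\infty)$ are common observations, so $\tilde D_i-\tilde D_2$ has the signs required in Lemma A.3. Apply that lemma to the rescaled versions of $\tilde s_{n,i}+V_i$ and $\tilde s_{n,2}+V_2$, using Lemma 4.2(a). Here $\eta=0$ and $r\lesssim hn^{-1/2}/A$. With $Y=Y_2+V_2/A$, we get w.h.p.

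$$|Y_i-Y+V_i/A|\lesssim n^{-3/10},\qquad i=0,1.$$

Choose a smooth compactly supported $\psi$ with $\mathbb E\psi''(H''(0))\ne0$. This is possible because no probability measure has vanishing second distributional derivative. Given sample $2$, each of $V_0,V_1$ has mean zero and third absolute moment $O(n^{-3/2})$, and $V_i$ has variance $Nv_i/n^2$. Taylor's formula gives

$$\mathbb E\psi(Y_1)-\mathbb E\psi(Y_0)=\frac{v_1-v_0}{2nA^2}\,\mathbb E\Big[\frac Nn\psi''(Y)\Big]+o(n^{-1/5}).$$

By Theorem 4.1, the last expectation tends to $G_0(1)\,\mathbb E\psi''(H''(0))\ne0$. Since $nA^2$ is a constant multiple of $n^{1/5}$, the left side has exact order $n^{-1/5}$. Its absolute value is at most $\|\psi'\|_1$ times the sum of the Kolmogorov distances of $Y_0$ and $Y_1$ from $H''(0)$. So at least one of the two models has the stated property. □

**6. Asymptotic distribution theory for the ML estimator.** We now turn to the conjecture of JM.

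THEOREM 6.1. *In addition to Assumption 2.1, let $k$ be positive and three times continuously differentiable on $[0,\infty)$, with*

$$|k^{(j)}(x)|\le C(1+x)^mk(x),\qquad j=1,2,3,\tag{11}$$

*for some $m\ge0$. Suppose that $\mathbb EZ_1^q<\infty$, where $q$ is a sufficiently large number depending only on $m$. Then, for an absolute constant $\gamma>0$, w.h.p.*

$$\sup_{|x-x_0|\le\delta_0/2}|\hat s_n(x)-\tilde s_n(x)|\le n^{-2/5-\gamma}.$$

*Moreover, $d_c(\Xi_n(\hat s_n),\Xi)\lesssim n^{-\gamma}+n^{-\alpha/5}$.*

REMARK 6.2. Condition (11) holds for the exponential, half-normal and half-logistic densities and their finite mixtures. It excludes compactly supported $k$, so the conjecture is not settled here in every case covered by JM. We do not claim that $\gamma$ is sharp.

PROOF OF THEOREM 6.1. We show that, for an absolute $\gamma\in(0,1/20]$,

$$\hat s_n\text{ satisfies the hypotheses of Lemma 4.2 with }|\rho|\le n^{-2/5-2\gamma}.\tag{12}$$

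Given (12), the second assertion follows from Lemma 4.2(b) and Proposition 3.1 with $V=0$. For the first, subtract the equations (10) for the two estimators, so that $\xi'$ cancels. Then rescale around $x$ and apply Lemma A.3, with $r\lesssim n^{-2\gamma}$ and $\eta\lesssim n^{-2/5}$.

To prove (12), put

$$\varepsilon=n^{-2/5},\qquad\delta=n^{-1/15},\qquad\tau=\delta^{6/5},\qquad\lambda=n^{-\beta},\qquad T=n^{\beta'}.$$

Thus $\varepsilon^{2/3}=\delta^4$ and $n^{-1/2}=\delta^{3/2}\varepsilon$. From now on in this proof, $\lesssim$ may also hide a power of $T$ whose exponent depends only on $m$. The symbol $\lesssim_\lambda$ may in addition hide an absolute power of $1/\lambda$. We take $\beta$ to be a small absolute constant, and then $\beta'$ small in terms of $\beta$ and $m$. Finally, $q$ is so large that

$$P(Z_1>T/4)\le n^{-3},\qquad\int_{T/2}^\infty(1+y)^mk(y)\,dy\le1/n.\tag{13}$$

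We work on the event that (4) holds and all observations lie in $[n^{-3},T]$. Write

$$\Delta=\hat s_n-s_0,\qquad e=\hat g-g_0,\qquad\bar g=(\hat g+g_0)/2,\qquad\varphi=e/\bar g.$$

Then $|\varphi|\le2$, and

$$e=-k_0\Delta+\kappa*\Delta,\qquad\Delta=-e*dp,\qquad\kappa*\Delta=-k_0\,\ell*e.\tag{14}$$

*Step 1: a global rate.* Let $g=k*f$ for any decreasing density $f$. Restrict the convolution integral to $[x-\min(x,T^{-m}),x]$ and use (11). This gives

$$xf(x)k(z-x)\lesssim g(z),\qquad0<x\le z\le T.\tag{15}$$

In particular, $f(z)\lesssim g(z)/z$. We also have $g'=k_0f+k'*f$ and $dg'=k_0\,df+(k'(0)f+k''*f)\,dz$, so $|g'|\lesssim g/z$. Partition $[n^{-3},T]$ geometrically into $\lesssim1$ intervals, called *blocks*, with endpoint ratio at most $1+T^{-C}$. On each subinterval $Q$ of a block, every such $g$ satisfies

$$\sup_Qg\le2\inf_Qg,\qquad|Q|\big(\sup_Q|g'|+\mathrm{TV}_Q(g')\big)\lesssim\inf_Qg.\tag{16}$$

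It follows that $|Q|\,\mathrm{TV}_Q(\varphi')\lesssim1$.

Since $g_0(z)=\int\{K(z)-K(z-x)\}\,ds_0'(x)$ and $\int x\,ds_0'(x)=1$, equation (5) gives

$$\int\frac e{\hat g}\,d\mathbb G_n=\int\hat D\,ds_0'\ge0.\tag{17}$$

We now use the midpoint density, as in van de Geer (2000). We have $\varphi-e/\hat g=e^2/(2\hat g\bar g)$ and $\varphi g_0=e-e^2/(2\bar g)$. Hence, by (17) and Lemma A.5,

$$\int\frac{e^2}{2\hat g\bar g}\,d\mathbb G_n+\int\frac{e^2}{2\bar g}\le\int\varphi\,d\xi\lesssim\varepsilon\|\varphi\|_{L^2(G_0)}+\varepsilon^2.$$

As $\|\varphi\|_{L^2(G_0)}^2\le2\int e^2/\bar g$, we conclude that

$$\int\frac{e^2}{\hat g\bar g}\,d\mathbb G_n+\int\frac{e^2}{\bar g}\lesssim\varepsilon^2.\tag{18}$$

By (14) and $\bar g\le k_0$, the functions $e$, $\Delta$ and $e_1:=(\kappa*\Delta)'=\kappa(0)\Delta+\kappa'*\Delta$ have $L^2[0,T]$ norms $\lesssim\varepsilon$. Since $\Delta$ is $(1/\lambda)$-Lipschitz on $[\lambda,T]$,

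$$\sup_{[\lambda,T]}(|\Delta|+|e|)\lesssim_\lambda\delta^4.\tag{19}$$

*Step 2: a differential equation.* Let $x_\lambda=\sup\{x:f_0(x)\ge\lambda\}$ and $I=[\lambda,x_\lambda-\lambda]$. By (13), $x_\lambda\le T/2$. By (19) and monotonicity, $\hat f\ge\lambda/2$ on $I$ and $\hat f\le2\lambda$ on $[x_\lambda+\lambda,\infty)$. So (15) gives

$$k(z-x)\lesssim_\lambda\min(\hat g(z),g_0(z)),\qquad x\in I,\ x\le z\le T.\tag{20}$$

In particular, for $g\in\{\hat g,g_0,\bar g\}$, the quantities $1/g$, $|g'|$ and $\mathrm{TV}(g')$ are $\lesssim_\lambda1$ on $I$.

Put $d\nu=d\mathbb G_n/\hat g-dz$, $c_0=\kappa(0)/k_0$ and $k_1=\kappa-c_0k$. Differentiating (5) gives $\hat D'(x)=-\int_{z>x}k(z-x)\,d\nu(z)$. Differentiating again gives

$$k_0\,d\nu=d\hat D'+(R-c_0\hat D')\,dx,\qquad R(x)=\int_{z>x}k_1(z-x)\,d\nu(z).\tag{21}$$

Since $k_1(0)=0$, we have $R'(x)=-\int_{z>x}k_1'(z-x)\,d\nu(z)$. We claim that

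$$|\hat D'|+|R|+|R'|\lesssim_\lambda\varepsilon\ \text{ on }I,\qquad|R'|\lesssim\varepsilon\ \text{ on }\mathcal U.\tag{22}$$

Indeed, let $b(z)$ be one of $k(z-x)$, $k_1(z-x)$, $k_1'(z-x)$ for $z>x$, and zero otherwise. Then

$$\int b\,d\nu=-\int\frac{be}{\hat gg_0}\,d\mathbb G_n+\int_{(x,T]}\frac b{g_0}\,d\xi-\int_T^\infty b.$$

By (11) and (20), $b^2\bar g/(\hat gg_0^2)\lesssim_\lambda1$. So the first term is $\lesssim_\lambda\varepsilon$ by Cauchy–Schwarz and (18). The second is $\lesssim_\lambda n^{-1/2}$, because $b/g_0$ and its derivative are $\lesssim_\lambda1$ on $(x,T]$. The third is $O(1/n)$ by (13). On $\mathcal U$, both $\hat f$ and $f_0$ exceed a positive constant, so no power of $\lambda$ is lost there. This proves (22).

Now let $D=\hat g\hat D/k_0^2$, which is nonnegative and vanishes at the knots. The product rule, (14), (21) and $\hat D\,d\hat f=0$ give, on $I$,

$$D''=\Delta+\xi'/k_0+\rho_0+\rho_1,\qquad\rho_0=\ell*e-\hat gR/k_0^2,\qquad|\rho_1|\lesssim_\lambda\hat D+|\hat D'|.\tag{23}$$

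It remains to make $\rho_0$ and $\rho_1$ polynomially smaller than $\varepsilon$ on $\mathcal U$.

*Step 3: short gaps.* The knots divide $I$ into intervals. Call one *long* if its length exceeds $\delta$ or it reaches an end of $I$, and *short* otherwise. There are $\lesssim1/\delta$ long intervals.

For every interval $Q\subset I$, the identity $d\nu=(d\xi-e\,dz)/\hat g$ gives $|\nu(Q)|\lesssim_\lambda n^{-1/2}+|Q|^{1/2}\varepsilon$. At a knot $a$ we have $\hat D'(a-)\le0\le\hat D'(a)$. So (21) and (22) imply $\hat D+|\hat D'|\lesssim_\lambda\delta^{1/2}\varepsilon$ on a short interval $[a,b]$. By (22) and the bound on $e_1$, the oscillation of $\rho_0$ on $[a,b]$ is also $\lesssim_\lambda\delta^{1/2}\varepsilon$.

Apply Lemma A.1 to (23), with $\Phi'=\Delta+\rho_0(a)$ and $\omega\lesssim_\lambda\delta^{3/2}\varepsilon$. It yields the better bounds

$$|\hat D'|\lesssim_\lambda\delta^{3/2}\varepsilon,\qquad\hat D\lesssim_\lambda\delta^{5/2}\varepsilon\qquad\text{on short intervals}.\tag{24}$$

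Choose a smooth $\chi$ with values in $[0,1]$ that vanishes off $I$ and on the long intervals, and equals $1$ at points of $I$ at distance at least $\tau$ from them. We can arrange $|\chi'|\le C/\tau$ and $|\chi''|\le C/\tau^2$, so that $\mathrm{TV}(\chi)\lesssim1/\delta$. For $\psi$ of bounded variation, integrate (21) against $\chi\psi\hat g$. By (4) and (24),

$$\Big|k_0\int\chi\psi e+\int\chi\psi\hat gR\Big|\lesssim_\lambda\delta^{1/2}\varepsilon\big(\sup_I|\psi|+\mathrm{TV}_I(\psi)\big).\tag{25}$$

*Step 4: an energy inequality.* Use $e'=-k_0\Delta'+e_1$ and $\hat D\,d\hat s_n'=0$. Integration by parts gives

$$\int\chi e\,d\hat D'=k_0\int\chi\hat D\,ds_0'+k_0\int\Delta\,(\chi'\hat D)'-\int(\chi'e+\chi e_1)\hat D'.$$

By (24), the last two integrals and $\int\chi e\hat D'$ have absolute value

$$\lesssim_\lambda(\delta^{3/2}/\tau+\delta^{5/2}/\tau^2)\,\varepsilon^2\le2\delta^{1/10}\varepsilon^2.$$

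For small $\beta$ they are therefore $\lesssim\lambda\varepsilon^2$. Integrate (21) against $\chi e$, and apply (25) with $\psi=R$. This gives

$$\Big|\int\chi e\,d\nu-\int\chi\hat D\,ds_0'+\frac1{k_0^2}\int\chi\hat gR^2\Big|\lesssim\lambda\varepsilon^2.\tag{26}$$

By (17), $\int e\,d\nu=\int\hat D\,ds_0'\ge\int\chi\hat D\,ds_0'$. On the other hand, $e/\hat g\le\varphi$ implies

$$\int(1-\chi)e\,d\nu\le\int(1-\chi)\varphi\,d\xi-\int(1-\chi)\frac{e^2}{2\bar g}.$$

In the Appendix we show that

$$\Big|\int(1-\chi)\varphi\,d\xi\Big|\lesssim\lambda^{1/10}\varepsilon^2.\tag{27}$$

Combining these three facts with (26), we obtain

$$\int\chi\hat gR^2+\int(1-\chi)\frac{e^2}{\bar g}\lesssim\lambda^{1/10}\varepsilon^2.\tag{28}$$

*Step 5: conclusion.* In a neighborhood of the closure of $\mathcal U$, the function $s_0''$ is bounded away from zero. By (19), any interval there on which $\hat s_n$ is affine has length $\lesssim_\lambda\delta^2$. Hence the knots required in Lemma 4.2 exist, and $\chi=1$ on $\mathcal U$. By (24), $|\rho_1|\lesssim\lambda\varepsilon$ on $\mathcal U$.

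By (28), $\|R\|_{L^2(\mathcal U)}\lesssim\lambda^{1/20}\varepsilon$. Together with the Lipschitz bound in (22), this gives $\sup_{\mathcal U}|R|\lesssim\lambda^{1/30}\varepsilon$.

Next, split $\int_0^xe$ into $\int_0^x(1-\chi)e$ and $\int_0^x\chi e$. Apply (25), with $\psi=1_{[0,x]}$, to the second part. Cauchy–Schwarz and (28) then give $\sup_x|\int_0^xe|\lesssim\lambda^{1/20}\varepsilon$. The same bound holds for $\ell*e$ on $\mathcal U$, since $\ell$ has locally bounded variation.

Thus $|\rho_0+\rho_1|\lesssim\lambda^{1/30}\varepsilon$ on $\mathcal U$. For small $\beta'$, the hidden factor is at most $\lambda^{-1/60}$. This proves (12) with $\gamma=\beta/120$. □

## APPENDIX

**Gaps and local bounds.** Suppose that $D$ is Lipschitz and $D'=\Phi-N$ almost everywhere, with $\Phi$ continuously differentiable. For $a<y<b$, let $\mathsf T$ be the tent function on $[a,b]$ with peak $\mathsf T(y)=1$. Integration by parts gives

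$$\bigg|\int\mathsf T\,\Phi'-\frac{D(b)-D(y)}{b-y}+\frac{D(y)-D(a)}{y-a}\bigg|\le\operatorname{osc}_{[a,b]}N.\tag{29}$$

The first lemma is a variant of the Marshall-type lemma of Dümbgen, Rufibach and Wellner (2007). Its v-shaped test function also appears in Mammen (1991) and JM.

LEMMA A.1. *Suppose that, on a neighborhood of $[a,b]$, we have $D\ge0$ and $N$ has oscillation at most $\omega$. If $D(a)=D(b)=0$ and $\Phi'$ is concave on $[a,b]$, then $|D'|\le C\omega$ almost everywhere on $[a,b]$. If also $\Phi'''\le-c$ there, then $c(b-a)^3\le C\omega$. The constant $C$ is absolute.*

PROOF. After subtracting a constant from $\Phi$ and $N$, assume $|N|\le\omega$. Since $a$ and $b$ are minima of $D$, we have $|\Phi(a)|,|\Phi(b)|\le\omega$. Also $|\int_a^b\Phi|\le\omega(b-a)$. With $y=(a+b)/2$ and integrals over $[a,b]$, these facts and (29) give

$$\Big|\int\Phi'\Big|\le2\omega,\qquad\Big|\int(t-y)\Phi'(t)\,dt\Big|\le2\omega(b-a),\qquad\int\mathsf T\,\Phi'\le\omega.$$

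Write $\Phi'=l-\psi$, where $l$ is affine and $\psi\ge0$ is convex with $\psi(y)=0$. The ratio $\psi(t)/|t-y|$ increases away from $y$ on each side, so $\int\mathsf T\psi\le\frac13\int\psi$. As $2\mathsf T-1$ is orthogonal to affine functions,

$$\tfrac13\int\psi\le\int(2\mathsf T-1)\Phi'\le4\omega.$$

The two moment bounds now give $\int|l|\le C\omega$. Hence $\int|\Phi'|\le C\omega$, which proves the first claim. The second follows from $\int\psi\ge c(b-a)^3/24$. □

LEMMA A.2. *On an interval, let $\Phi'=s-s_0$ with $s$ convex and $0\le s_0''\le C$. Let $D\ge0$ vanish at the knots of $s$. Suppose that every subinterval of length $\delta$ contains a knot, and that $N$ oscillates by at most $\omega$ on subintervals of length $2\delta$. Then, at distance at least $6\delta$ from the ends,*

$$|D'|\le C\omega,\qquad D\le C\omega\delta,\qquad|s-s_0|+\delta|s'-s_0'|\le C(\omega/\delta+\delta^2).$$

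PROOF. Lemma A.1 bounds $D'$ on the gaps, and $D'=0$ almost everywhere on the set of knots. This gives the first two bounds. It also shows that averages of $s-s_0$ over intervals of length $\delta$ are $O(\omega/\delta)$.

Fix $t$ and subtract from $s$ the tangent of $s_0$ at $t$. The resulting convex function is $O(\omega/\delta+\delta^2)$ at some point of each interval $t+\delta[j,j+1]$, $j=-4,-2,1,3$. Convexity gives the stated bounds on its value and slope at $t$. □

**Stability of the optimality conditions.** The next lemma is a local form of the sup-norm Lipschitz property of convex projections; compare Wang and Shen (2012). It also allows rough perturbations.

LEMMA A.3. *Let $\delta\ge1$ and $j\in\mathbb N$. Let $S_1,S_2$ be convex on $[-3j\delta,3j\delta]$, each with a knot in every subinterval of length $\delta$. Put $v=S_1-S_2$ and suppose $|v|,|v'|\le C_0$. Let $u$ be Lipschitz, nonpositive at the knots of $S_1$ and nonnegative at those of $S_2$. If*

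$$u''=v+\rho+\zeta',\qquad|\rho|\le r,\quad|\zeta|\le\eta,$$

*then $|v(0)|\le\max\{10r+5\sqrt{C_0\eta},\ (2/3)^jC_0\}$.*

PROOF. The function $v$ is concave on intervals where $u>0$ and convex on intervals where $u<0$. Every subinterval of length $\delta$ contains a zero of $u$. It suffices to show that if $|v(t_0)|>10r+5\sqrt{C_0\eta}$, then $|v|\ge\frac32|v(t_0)|$ at some point within $3\delta$ of $t_0$. The result follows by iterating $j$ times.

By symmetry, assume $v(t_0)>0$. If $u(t_0)<0$, convexity lets us move $t_0$ by at most $\delta$ to a zero of $u$ without decreasing $v(t_0)$. So assume $u(t_0)\ge0$, and put $M=v(t_0)$. Write $u'=\Psi+\zeta$ with $\Psi'=v+\rho$. After a reflection we may assume $\Psi(t_0)\ge0$.

Let $d=M/(10C_0)$ and $t_1=t_0+d$. On $[t_0,t_1]$ we have $v\ge0.9M$ and $\Psi'\ge0.8M$. Hence $\Psi(t_1)\ge0.8Md>\eta$ and $u(t_1)\ge0.4Md^2-\eta d>0$. Let $b$ be the first zero of $u$ after $t_1$. Since $v$ is concave on $[t_1,b]$,

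$$0=u(b)\ge\int_{t_1}^b(b-t)(v+\rho)(t)\,dt\ge(b-t_1)^2\Big(\frac{v(t_1)}3+\frac{v(b)}6-\frac r2\Big).$$

Therefore $v(b)\le-1.8M+3r\le-1.5M$. □

**Existence of knots of the LS estimator.**

LEMMA A.4. *For each open interval $Q\subset\mathcal U$ there is an $\eta_0>0$ such that $\tilde s_n$ has a knot in $Q$ whenever $\|\xi\|_\infty\le\eta_0$.*

PROOF. Put $\Delta=\tilde s_n-s_0$, and let $o(1)$ refer to $\|\xi\|_\infty\to0$. We use (29) for (6), where $|N(x)|\le C(1+x)\|\xi\|_\infty$.

Fix a small $\eta>0$. Choose $x_1>x_0+3\delta_0$ and $d>0$ such that $s_0(x_1)<\eta$, $s_0(x_1+3d)>0$, and $s_0(x)-s_0(x+2d)\le\eta$ for all $x$. Since $g_0\ge f_0K>0$ on $(0,x_1+3d]$, the spacings of $\{0,Z_1,\dots,Z_n\}$ meeting $[0,x_1+2d]$ have length $o(1)$.

Let $y\le x_1$ be a knot. Take $a$ to be the preceding point of this set, and $b$ an observation in $(y+d,y+2d)$. By (29),

$$-o(1)\le\int\mathsf T\Delta\le\tfrac12(y-a)+\tfrac12(b-y)(\Delta(y)+\eta).$$

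So $\Delta(y)\ge-2\eta$ when $\|\xi\|_\infty$ is small. The same bound is immediate at $0$ and at knots beyond $x_1$. Since $\Delta$ is concave between knots and increasing after the last one, $\Delta\ge-2\eta$ everywhere.

Suppose that $Q$ contains no knot. For small $\eta$ we have $\tilde s_n>0$ on $Q$. So $Q$ lies in a bounded gap $(a,b)$, where $b$ is a knot and $a$ is a knot or zero. Let $y$ be an observation in the middle third of $Q$. The function $\Delta+2\eta$ is nonnegative and concave on $[a,b]$, and strongly concave on $Q$. Hence $\Delta+2\eta\ge c_Q\mathsf T$, with $c_Q>0$ independent of $\eta$. By (29),

$$(c_Q/3-\eta)(b-a)\le\int\mathsf T\Delta\le C(1+b)\|\xi\|_\infty.$$

The ratio $(1+b)/(b-a)$ is bounded in terms of $Q$. So this is impossible for $\eta<c_Q/6$ and small $\|\xi\|_\infty$. □

**Empirical process bounds for the ML estimator.** Here we use the notation of Section 6.

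LEMMA A.5. *Assume (4). Let $Q_i$ be finitely many disjoint intervals, each contained in a block. Suppose $|\psi|\le2$ and $v_i:=|Q_i|\,\mathrm{TV}_{Q_i}(\psi')\lesssim1$. Put $\theta_i=(G_0(Q_i)v_i^2)^{1/5}+n^{-1/5}$ and $\Theta=\sum_i\theta_i$. Then*

$$\Big|\int_{\cup Q_i}\psi\,d\xi\Big|\lesssim\Theta^{1/2}\varepsilon\|\psi\|_{L^2(G_0)}+\Theta\varepsilon^2.$$

PROOF. Divide $Q_i$ into $j_i=\lceil n^{1/5}\theta_i\rceil$ equal cells. On a cell $Q$, comparison with an affine function gives

$$\sup_Q|\psi|+\mathrm{TV}_Q(\psi)\le C\big(|Q|^{-1/2}\|\psi\|_{L^2(Q)}+|Q|\,\mathrm{TV}_Q(\psi')\big).$$

Integrate by parts, use (4) and (16), and sum over the cells. The result is

$$\Big|\int_{Q_i}\psi\,d\xi\Big|\lesssim\sqrt{\frac{j_i}n}\,\|\psi1_{Q_i}\|_{L^2(G_0)}+\sqrt{\frac{G_0(Q_i)}n}\,\frac{v_i}{j_i^{3/2}}+\frac{j_i}n.$$

The right side is $\lesssim\theta_i^{1/2}\varepsilon\|\psi1_{Q_i}\|_{L^2(G_0)}+\theta_i\varepsilon^2$. Sum over $i$ and apply Cauchy–Schwarz. □

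**Proof of (27).** Let $\psi=(1-\chi)\varphi$. The complement of $[n^{-3},T]$ contributes $O(n^{-3})$. By (18) and Lemma A.5, it suffices to cover the rest of $\{\chi<1\}$ by intervals with $\Theta\lesssim\lambda^{1/5}$. We use four regions, always cutting intervals at the ends of blocks. By (14) and (19), on any interval $Q\subset[\lambda,T]$,

$$\sup_Q(|e|+|e'|)+\mathrm{TV}_Q(e')\lesssim\sup_Q|\Delta'|+\mathrm{TV}_Q(\Delta')+\lambda^{-C}\delta^4.\tag{30}$$

First consider $[n^{-3},\lambda]\cup[x_\lambda-\lambda,x_\lambda+\lambda]$, where $\psi=\varphi$. There are $\lesssim1$ intervals, each with $G_0(Q_i)\lesssim\lambda$ and $v_i\lesssim1$. Their contribution to $\Theta$ is $\lesssim\lambda^{1/5}$.

Second, on $[x_\lambda+\lambda,T]$ both $f_0$ and $\hat f$ are at most $2\lambda$, so the right side of (30) is $\lesssim\lambda$. With $y_i=\inf_{Q_i}\bar g$, (16) gives $v_i\lesssim\min(1,\lambda/y_i)$ and $G_0(Q_i)\lesssim y_i$. Hence $G_0(Q_i)v_i^2\lesssim\lambda$, and the contribution is again $\lesssim\lambda^{1/5}$.

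The last two regions lie in $I$ and consist of $\lesssim1/\delta$ intervals. For these, Hölder's inequality gives

$$\Theta\lesssim\Big(\sum_i|Q_i|\Big)^{3/5}\Big(\sum_i\mathrm{TV}_{Q_i}(\psi')\Big)^{2/5}+\delta^2.\tag{31}$$

The third region consists of the points of $I$ within $\tau$ of an endpoint of a long interval. Its total length is $\lesssim\tau/\delta=\delta^{1/5}$. Cut it into pieces of length at most $\tau$. The inequality $|Q_i|\sup_{Q_i}|\varphi'|\le2\sup_{Q_i}|\varphi|+|Q_i|\,\mathrm{TV}_{Q_i}(\varphi')$ gives

$$\mathrm{TV}_{Q_i}(\psi')\lesssim\mathrm{TV}_{Q_i}(\varphi')+\tau^{-1}\sup_I|\varphi|.$$

Thus $v_i\lesssim1$, and by (19) the sum of these variations is $\lesssim_\lambda1$. By (31), the contribution is $\lesssim_\lambda\delta^{3/25}$.

The fourth region is what remains of the long intervals, and there $\psi=\varphi$. The function $\Delta$ is concave on each long interval. So (19) gives $\sup|\Delta'|+\mathrm{TV}(\Delta')\lesssim_\lambda\delta^4/\tau$ on the part at distance at least $\tau$ from its ends. By (30), the sum of the variations of $\psi'$ is $\lesssim_\lambda\delta^3/\tau\le\delta$. Hence $v_i\lesssim1$, and by (31) the contribution is $\lesssim_\lambda\delta^{2/5}$.

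For small $\beta$, the last two contributions are $\lesssim\lambda^{1/5}$. This proves (27). □

## REFERENCES

BENJRADA, M. E.-S., DUROT, C. and LANDO, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

BHATTACHARYA, R. N. and RANGA RAO, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

DENG, H., HAN, Q. and SEN, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.

DÜMBGEN, L., RUFIBACH, K. and WELLNER, J. A. (2007). Marshall's lemma for convex density estimation. arXiv:math/0609277.

GROENEBOOM, P. (2013). Nonparametric (smoothed) likelihood and integral equations. arXiv:1205.1984.

GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

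HAN, Q. and KATO, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32**. arXiv:1910.09662.

JONGBLOED, G. and VAN DER MEULEN, F. H. (2009). Estimating a concave distribution function from data corrupted with additive noise. *Ann. Statist.* **37** 782–815.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

MEYER, M. and WOODROOFE, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

WANG, X. and SHEN, J. (2012). Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023.
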